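# Optimal Feature Maps for Tensor Kernels and the Kernel Multilinear Singular Value Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel method profits from its primal form only if the kernel has a short approximate feature map. For positive definite kernels with two inputs, the Johnson–Lindenstrauss lemma provides $O(\varepsilon^{-2}\log N)$ features on $N$ points. The kernel Multilinear Singular Value Decomposition (MLSVD) needs such a guarantee for kernels with $D\ge3$ inputs. We show that three different laws then appear, and prove upper and lower bounds for each.

- Moment kernels, which include the polynomial, exponential and Gaussian tensor kernels, need $\Theta(\varepsilon^{-D}\log N)$ features in the worst case. Data-independent random features attain this.
- If the approximation must use one feature map and positive weights, the answer is $e^{\Theta(1/\sqrt\varepsilon)}\log N$.
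- For a general bounded compatibility tensor, it is $\varepsilon^{-2/D}N^{1-1/D}$ up to logarithmic factors.

The argument behind the second law also shows that no $\ell_p$ with $1<p<\infty$, $p\neq2$, admits $(1+\varepsilon)$-distortion dimension reduction to $\mathrm{poly}(\varepsilon^{-1}\log N)$ coordinates, even by nonlinear maps.

**Keywords:** Multilinear Singular Value Decomposition · Tensor Kernels · Random Features · Dimension Reduction

## 1 Introduction

Rahimi and Recht [1] made large kernel machines practical by replacing a shift-invariant kernel with an inner product of a few random features. For two inputs, the existence of such features is a general fact. By the Johnson–Lindenstrauss lemma [2], every positive semidefinite $N\times N$ matrix with diagonal at most one is entrywise within $\varepsilon$ of a Gram matrix in dimension $O(\varepsilon^{-2}\log N)$. Larsen and Nelson [3] proved this optimal.

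Kernels with more inputs were used by Salzo and Suykens [4] for $\ell_p$-regularized learning. Wesel and Batselier [5] showed that they also arise when the MLSVD [6] is kernelized. Their dual problem decomposes a kernel tensor with $N^D$ entries, whereas their primal problem involves only $D$ feature matrices and a compatibility tensor. They leave open how tensor kernels can be approximated in this primal form.

In this paper we determine the worst-case dimension of such approximations for every fixed order $D\ge 3$.

| Kernel | Approximation | Dimension |
|---|---|---|
| moment | arbitrary | $\Theta(\varepsilon^{-D}\log N)$ |
| positive moment | positive | $e^{\Theta(1/\sqrt\varepsilon)}\log N$ |
| Hilbert | arbitrary | $\varepsilon^{-2/D}N^{1-1/D}$, up to logarithms |

For $D=2$ all three questions have the answer $\varepsilon^{-2}\log N$.

Section 2 defines these classes. Section 3 proves the three laws, with their parameter ranges, and the consequence for $\ell_p$. Earlier work is discussed in Section 4 and open questions in Section 5.

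## 2 Background

We write $\mathcal K_{(d)}$ for the mode-$d$ unfolding of a tensor $\mathcal K$, and $\mathcal I$ for the diagonal identity tensor. Logarithms are natural. The letters $c,C$ denote positive constants that depend only on $D$ (on $p$ in Section 3.3) and may change from line to line.

A kernel $\kappa$ and $N\ge2$ points in each mode define a *kernel tensor* $\mathcal K\in\mathbb R^{N\times\dots\times N}$.

**Definition 2.1 (Primal representation).** An *$\varepsilon$-representation* of $\mathcal K$ of dimension $M$ consists of feature matrices $\Phi_1,\dots,\Phi_D\in\mathbb R^{N\times M}$ and a compatibility tensor $\mathcal C\in\mathbb R^{M\times\dots\times M}$ with
$$\|\operatorname{vec}(\mathcal K)-(\Phi_D\otimes\dots\otimes\Phi_1)\operatorname{vec}(\mathcal C)\|_\infty\le\varepsilon .$$
It is *diagonal* if $\mathcal C=\mathcal I$. It is *positive* if, in addition, $D$ is even and all $\Phi_d$ coincide.

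**Definition 2.2 (Moment and Hilbert kernels).** A *moment kernel* has the form
$$\kappa(x_1,\dots,x_D)=\int_\Omega\prod_{d=1}^D\phi_d(x_d)\,d\mu,\qquad \|\phi_d(x)\|_{L_D(\mu)}\le1,$$
with real features and a $\sigma$-finite measure $\mu$. It is *positive* if $D$ is even and all $\phi_d$ coincide.

A *Hilbert kernel* has the form $\mathcal A(\phi_1(x_1),\dots,\phi_D(x_D))$. Here the features lie in unit balls of Hilbert spaces, and $\mathcal A$ is multilinear with $|\mathcal A(u_1,\dots,u_D)|\le\prod_d\|u_d\|$.

**Example 2.3.** The tensor kernels of [4] are positive moment kernels once $\kappa(x,\dots,x)\le1$. The simplest is the *linear kernel* $\sum_l\prod_d x_{d,l}$ on the unit ball of $\ell_D$. Its powers and its exponential have weighted monomials as features. The Gaussian kernel $\exp(-\sum_d\|x_d-\bar x\|^2)$, where $\bar x$ is the mean of the inputs, has features proportional to $\omega\mapsto e^{-\|\omega-x\|^2}$.

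We use the inequalities of Hoeffding and Bernstein and the following standard facts.

- **(F1) Poisson processes** [7]. Consider a Poisson process of intensity $\nu$ and a bounded function $g$ whose support has finite measure. Then $\mathbb E\sum_t g(t)=\int g\,d\nu$ and $\mathbb Ee^{\sum_tg(t)}=\exp\int(e^g-1)\,d\nu$. Restrictions to disjoint sets are independent. Attaching independent marks gives another Poisson process.
- **(F2) Volume bound.** A ball of radius $R$ in an $M$-dimensional normed space contains at most $(1+2R/r)^M$ points at mutual distance at least $r$.
- **(F3) Uniform convexity** [8]. If $1<p<\infty$ and $\|a\|_p,\|b\|_p\le1$, then $\|(a+b)/2\|_p\le1-c\|a-b\|_p^{\max(p,2)}$.
- **(F4) Hypercontractivity** [9]. A polynomial $P$ of degree $k$ in Gaussian variables satisfies $\|P\|_{L_r}\le r^{k/2}\|P\|_{L_2}$ for $r\ge2$.
- **(F5) Warren's theorem** [10]. For $m\ge v$, any $m$ real polynomials of degree at most $k$ in $v$ variables attain at most $(4ekm/v)^v$ sign patterns in $\{\pm1\}^m$.

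## 3 Feature Maps for the Kernel MLSVD

### 3.1 Random Features for Moment Kernels

Sampling $\omega$ from one fixed distribution fails, because different points may have their features on disjoint sets. We instead sample at every scale simultaneously, and let each point keep only the samples near its own scale.

**Theorem 3.1 (Random features).** Let $\kappa$ be a moment kernel and $\varepsilon,\delta\in(0,\frac12)$. There are random maps $\psi_1,\dots,\psi_D$ into $\mathbb R^M$, with $M\le C\varepsilon^{-D}\log(1/\delta)$, such that every fixed tuple satisfies
$$\Pr\Big[\Big|\kappa(x_1,\dots,x_D)-\sum_{m=1}^M\prod_{d=1}^D\psi_{d,m}(x_d)\Big|>\varepsilon\Big]\le\delta .$$
In particular, every kernel tensor of $\kappa$ has a diagonal $\varepsilon$-representation of dimension at most $C\varepsilon^{-D}\log N$.

*Proof.* Put $f_d=\phi_d(x_d)$, $\tau=\varepsilon/(8D)$ and $B=\lceil\tau^{2-D}\rceil$. The proof has four steps.

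*Sampling.* Draw a Poisson process on $\Omega\times\mathbb Z$ whose intensity $\nu$ equals $2^{jD}\mu$ on level $j$. For a point $t=(\omega,j)$ and $\|f\|_D\le1$, set $u=2^{-j}f(\omega)$ and
$$a_t(f)=u\,\mathbf 1[\tfrac12<|u|\le1],\qquad b_t(f)=u\,\mathbf 1[\tau<|u|\le\tfrac12].$$
Where $f\neq0$ we have $2^{jD}=|f|^D|u|^{-D}$. Summing over $j$ therefore gives
$$\nu\{t:a_t(f)\ne0\}\le2^D,\qquad\int(a_t(f)+b_t(f))^2\,d\nu\le\tau^{2-D}\sum_{i\ge0}2^{-i(D-2)}\le2B.\tag{1}$$
In particular, almost surely only finitely many points have $a_t(f)+b_t(f)\neq0$.

For $k=1,\dots,D$ define
$$z^k_{d,t}=\begin{cases}b_t(f_d),&d<k,\\ a_t(f_d),&d=k,\\ a_t(f_d)+b_t(f_d),&d>k.\end{cases}$$
By telescoping,
$$\sum_k\prod_dz^k_{d,t}=\prod_d\big(a_t(f_d)+b_t(f_d)\big)-\prod_db_t(f_d).$$
Let $F=\max_d|f_d(\omega)|$. The right side equals $2^{-jD}\prod_df_d(\omega)$ if $2^{j-1}<F\le2^j$ and $\min_d|f_d(\omega)|>\tau2^j$. Otherwise it vanishes.

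For $F>0$ the first condition selects exactly one $j$. If the second condition fails for that $j$, then $|\prod_df_d(\omega)|\le2\tau F^D$. Since $\int F^Dd\mu\le D$, (F1) yields
$$\Big|\mathbb E\sum_{t,k}\prod_dz^k_{d,t}-\kappa(x_1,\dots,x_D)\Big|\le2D\tau=\varepsilon/4.\tag{2}$$

*Hashing.* Mark each point independently with a uniform bucket $h_t\in\{1,\dots,B\}$ and with signs $\sigma_{t,1},\dots,\sigma_{t,D}$, uniform subject to having product one. Put
$$y^k_{d,\beta}=\sum_{t:\,h_t=\beta}\sigma_{t,d}\,z^k_{d,t},\qquad Y=\sum_{k,\beta}\prod_dy^k_{d,\beta}.$$
The vector $y_d=(y^k_{d,\beta})_{k,\beta}\in\mathbb R^{DB}$ depends on the inputs only through $x_d$.

Any $D-1$ of the signs of a point are independent. Hence $\mathbb E\prod_d\sigma_{t_d,d}$ is one if all $t_d$ coincide and zero otherwise. So $\mathbb EY$ is the expectation in (2).

Since $\cosh z-1\le z^2$ on $[-1,1]$, (F1) and (1) give
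$$\mathbb E\exp(\pm y^k_{d,\beta})\le e^2.\tag{3}$$
The same bound holds if the sum is restricted to the points in any fixed set.

Fix $k$ and $\beta$, and let $n$ count the points in bucket $\beta$ with $a_t(f_k)\ne0$. It is Poisson with mean at most $2^D/B$. We have $|y^k_{k,\beta}|\le n$. For $d\ne k$ we have $|y^k_{d,\beta}|\le n+|y'_d|$, where the $y_d'$ sum over the remaining points and are jointly independent of $n$. By (3) and Hölder's inequality,
$$\mathbb E\prod_d(y^k_{d,\beta})^2\le\mathbb En^{2D}\cdot\mathbb E\prod_{d\ne k}(1+|y'_d|)^2\le C/B.$$
Different buckets are independent, so $\operatorname{Var}Y\le C$. Together with (2) this gives $\mathbb EY^2\le C$.

*Truncation.* Replace $y_d$ by zero if $\|y_d\|_\infty>L$ or $\sum_\beta|y^d_{d,\beta}|>L$. The resulting estimator $\tilde Y$ equals $Y$ or $0$, and $|\tilde Y|\le DL^D$.

By (1), the sum $\sum_\beta|y^d_{d,\beta}|$ is bounded by a Poisson variable of mean at most $2^D$. With (3), it follows that some vector is replaced with probability at most $CBe^{-L}$. By Cauchy–Schwarz, $|\mathbb EY-\mathbb E\tilde Y|\le(CBe^{-L})^{1/2}$. This is at most $\varepsilon/4$ for $L=C\log(1/\varepsilon)$.

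*Averaging.* Let $\psi_d$ concatenate $r$ independent copies of the truncated $y_d$, scaled by $r^{-1/D}$. Then $\sum_m\prod_d\psi_{d,m}$ is the mean of $r$ copies of $\tilde Y$. By Bernstein's inequality, it deviates from $\mathbb E\tilde Y$ by more than $\varepsilon/2$ with probability at most
$$2\exp\big(-c\,r\varepsilon^2/(1+\varepsilon L^D)\big).$$
As $\varepsilon L^D\le C$, it suffices to take $r=\lceil C\varepsilon^{-2}\log(1/\delta)\rceil$, and then $M=DBr$. The last claim follows from a union bound with $\delta=N^{-D}/2$. ∎

The dimension cannot be reduced, even with a dense compatibility tensor and features that depend on all the data. We adapt the counting argument of [3].

**Theorem 3.2 (Optimality).** Let $\varepsilon\le\frac14$ and $N\ge\varepsilon^{-2D}$. There are $N$ points in the unit ball of $\ell_D$ such that every $\varepsilon$-representation of their linear kernel tensor has dimension at least $c\,\varepsilon^{-D}\log N$.

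*Proof.* Put $k=\lfloor(4\varepsilon)^{-D}\rfloor$, $n=\lfloor N^{3/4}\rfloor$ and $Q=N-n$. Then $n/k\ge N^{1/4}$.

Let $S\in\{0,1\}^{Q\times n}$ have rows $s_i$ with exactly $k$ ones each. Take as points the basis vectors $e_1,\dots,e_n$ and the vectors $k^{-1/D}s_i$. Suppose dimension $M$ suffices for every such $S$. We may assume $M\le n$, since otherwise the bound holds.

We have $\kappa(k^{-1/D}s_i,e_l,\dots,e_l)=k^{-1/D}S_{il}$, and the mode-1 unfolding of the approximation has rank at most $M$. Thus every $s_i$ is within $\ell_\infty$-distance $\frac14$ of one $M$-dimensional subspace of $\mathbb R^n$.

Take a basis matrix of this subspace and multiply it by the inverse of an $M\times M$ submatrix of largest absolute determinant. By Cramer's rule we obtain a basis $A\in[-1,1]^{n\times M}$ that contains an identity submatrix. The approximation of $s_i$ is then $Aw_i$ with $\|w_i\|_\infty\le\frac54$.

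Round the entries of $A$ to multiples of $1/(10M)$. There are at most $(21M)^{nM}$ possible results $A'$, and every $s_i$ is within $\frac38$ of the range of $A'$.

For fixed $A'$, distinct binary vectors have approximations at distance at least $\frac14$, inside a ball of radius $\frac{11}8$. By (F2) there are at most $12^M$ of them. Consequently
$$\binom nk^Q\le(21M)^{nM}\,12^{MQ}.$$
Taking logarithms gives $k\log(n/k)\le M\big(\log12+n\log(21n)/Q\big)\le CM$. ∎

It follows that moment kernels have no general formula of Bochner type. If always $\kappa=\mathbb E\prod_d\psi_d$ with scalar features bounded by $C$, Hoeffding's inequality would give dimension $C\varepsilon^{-2}\log N$.

**Corollary 3.3 (Kernel MLSVD in the primal).** Given a diagonal $\varepsilon$-representation from Theorem 3.1, the MLSVD of the approximation $\tilde{\mathcal K}$, with its core in factored form, costs $O(NM^2+M^3)$ operations. For any multilinear rank, its truncation $\hat{\mathcal K}$ satisfies
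$$\|\mathcal K-\hat{\mathcal K}\|_F\le\sqrt D\,\|\mathcal K-\mathcal K_{\rm best}\|_F+(1+\sqrt D)\,\varepsilon N^{D/2},$$
where $\mathcal K_{\rm best}$ is a best approximation of that rank.

*Proof.* We have $\tilde{\mathcal K}_{(d)}\tilde{\mathcal K}_{(d)}^{\mathrm T}=\Phi_dG_d\Phi_d^{\mathrm T}$, where $G_d$ is the entrywise product of the matrices $\Phi_k^{\mathrm T}\Phi_k$ with $k\ne d$. A QR factorization of $\Phi_d$ and an eigenproblem of size at most $M$ give the factor $U_d$. The core is $\mathcal I$ multiplied in each mode by $U_d^{\mathrm T}\Phi_d$.

The truncated MLSVD is optimal up to a factor $\sqrt D$ [6], and $\|\mathcal K-\tilde{\mathcal K}\|_F\le\varepsilon N^{D/2}$. The triangle inequality finishes the proof. ∎

### 3.2 Positive Features

Higher-order kernel PCA [5] uses the same feature map in every mode. For a symmetric kernel this costs only a constant factor. Symmetrizing the approximation of Theorem 3.1 does not increase its error, and
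$$\operatorname{Sym}(a_1\otimes\dots\otimes a_D)=\frac1{2^DD!}\sum_{s\in\{\pm1\}^D}s_1\cdots s_D\Big(\sum_ds_da_d\Big)^{\otimes D}.$$
We obtain one feature matrix with $2^DM$ columns and a diagonal compatibility tensor with entries $\pm1$. Removing the negative signs has a much higher price.

**Theorem 3.4 (The price of positivity).** Let $D\ge4$ be even and $\varepsilon\le c$.

**(a)** Every kernel tensor of a positive moment kernel has a positive $\varepsilon$-representation of dimension at most $e^{C/\sqrt\varepsilon}\log N$.

**(b)** If $N\ge e^{1/\sqrt\varepsilon}$, there are $N$ points in the unit ball of $\ell_D$ such that every positive $\varepsilon$-representation of their linear kernel tensor has dimension at least $e^{c/\sqrt\varepsilon}\log N$.

*Proof of (a).* Fix a smooth function $w\ge0$ supported on $[0,1]$ with $\int w^D=1$, and let $L\ge1$. Draw a Poisson process on $\Omega\times\mathbb R$ with intensity $e^{Ds}\,d\mu\,ds$. For $t=(\omega,s)$ put
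$$z_t(f)=L^{-1/D}e^{-s}f(\omega)\;w\Big(\frac{s-\log|f(\omega)|}L\Big),$$
with $z_t(f)=0$ if $f(\omega)=0$. Then $|z_t(f)|\le C$. If $\|f\|_D\le1$, the expected number of points with $z_t(f)\ne0$ is at most $e^{DL}$.

Fix features $f_1,\dots,f_D$, and let $Z=\sum_t\prod_dz_t(f_d)$ and $\ell_d=\log|f_d|$. By (F1),
$$\mathbb EZ=\int W(\ell/L)\prod_df_d\,d\mu,\qquad W(\ell)=\int\prod_dw(s-\ell_d)\,ds .$$
The function $W$ has bounded second derivatives and is invariant under common shifts of its arguments. By Hölder's inequality it attains its maximum $1$ at the origin, so its gradient vanishes there.

Hence $|1-W(\ell/L)|\le C\Delta^2/L^2$, where $\Delta=\max_d\ell_d-\min_d\ell_d$. Moreover $\prod_d|f_d|\le e^{-\Delta}\sum_d|f_d|^D$ and $\Delta^2e^{-\Delta}\le1$. The bias of $Z$ is therefore at most $C/L^2$, which is at most $\varepsilon/4$ for $L=C/\sqrt\varepsilon$.

Assign the points independently to $B$ uniform buckets, and let $y(f)\in\mathbb R^B$ list the bucket sums of $z_t(f)$. Replace $y(f)$ by zero if more than $B$ points have $z_t(f)\neq0$. Then $Y=\sum_\beta\prod_dy_\beta(f_d)$ satisfies $|Y|\le CB^D$.

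Let $n$ count the points at which some $z_t(f_d)$ is nonzero. It is Poisson with mean at most $De^{DL}$, and $|Y|,|Z|\le Cn^D$. We have $Y=Z$ unless $n>B$ or two of these points share a bucket. Thus
$$\mathbb E|Y-Z|\le C\,\mathbb En^{D+2}/B\le\varepsilon/4$$
for $B=\lceil e^{CL}\rceil$.

Concatenate $r=\lceil CB^{2D}\varepsilon^{-2}\log N\rceil$ independent copies of $y$, scaled by $r^{-1/D}$. Hoeffding's inequality and a union bound give a positive $\varepsilon$-representation of dimension $Br\le e^{C/\sqrt\varepsilon}\log N$. ∎

For (b) we need a lemma. It says that halving a distribution many times requires many coordinates, even if each halving is only approximate.

**Lemma 3.5.** Consider $T$ complete binary trees of depth $H\ge1$, and let $\eta\le1/(100H)$. Suppose every node $v$ carries a nonnegative vector $P_v\in\mathbb R^M$ such that

1. $\big|\|P_v\|_1-1\big|\le\eta$;
2. $\|P_v-\frac12(P_{v0}+P_{v1})\|_1\le\eta$ whenever $v$ has children $v0,v1$;
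3. $\sum_m\min(P_{v,m},P_{w,m})\le\eta$ for distinct nodes $v,w$ of equal depth, in the same or in different trees.

Then $M\ge2^H\log T/(6H)$.

*Proof.* Give each root the set $S=\{1,\dots,M\}$. Split $S_v$ recursively into $S_{v0}=\{m\in S_v:P_{v0,m}\ge P_{v1,m}\}$ and $S_{v1}=S_v\setminus S_{v0}$. Let $\rho_v$ be the mass of $P_v$ outside $S_v$.

By conditions 2 and 3,
$$\rho_{v0}+\rho_{v1}=\sum_{m\notin S_v}(P_{v0,m}+P_{v1,m})+\sum_{m\in S_v}\min(P_{v0,m},P_{v1,m})\le2\rho_v+3\eta .$$
Over the leaves of one tree, $\rho_v$ thus averages at most $\frac32\eta H\le0.015$, while $|S_v|$ averages $2^{-H}M$. By Markov's inequality, each tree has a leaf with $\rho_v\le0.05$ and $|S_v|\le s:=2^{1-H}M$.

Restrict $P_v$ to $S_v$ for one such leaf per tree. We obtain $T$ vectors with at most $s$ nonzero entries and $\ell_1$-norms in $[0.94,1.01]$. By condition 3, their mutual distances exceed $1$.

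There are at most $(eM/s)^s$ coordinate sets of size $\lfloor s\rfloor$. By (F2), each supports at most $4^s$ of these vectors. Hence $\log T\le s\log(4e\,2^{H-1})\le3Hs$, which is the claim. ∎

*Proof of Theorem 3.4(b).* Let the nodes be the dyadic subintervals $I_v$ of $[0,T)$ of length $2^{-h}$, for $0\le h\le H$. Put $f_v=2^{h/D}\mathbf 1_{I_v}$. These are unit vectors in a space of step functions, which we identify with a finite-dimensional $\ell_D$.

Let $\psi_v\in\mathbb R^M$ be the rows of a positive $\varepsilon$-representation. Define, entrywise, $q_v=|\psi_v|^{D/2}$ and $P_v=q_v^2$. The diagonal kernel entries give $\big|\|q_v\|_2^2-1\big|\le\varepsilon$. For a child $w$ of $v$,
$$\langle q_v,q_w\rangle\ge\sum_m\psi_{v,m}^{D/2}\psi_{w,m}^{D/2}\ge\int f_v^{D/2}f_w^{D/2}-\varepsilon=2^{-1/2}-\varepsilon .$$
For disjoint intervals, Cauchy–Schwarz and the fact that $D\ge4$ is even give
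$$\langle q_v,q_w\rangle\le\Big(\sum_m\psi_{v,m}^{D-2}\psi_{w,m}^2\Big)^{1/2}\Big(\sum_m\psi_{v,m}^2\psi_{w,m}^{D-2}\Big)^{1/2}\le\varepsilon .$$
Since $\min(P_v,P_w)\le q_vq_w$ entrywise, conditions 1 and 3 hold with $\varepsilon$ in place of $\eta$.

For $g=(q_{v0}+q_{v1})/\sqrt2$, these bounds give $\|q_v-g\|_2^2\le6\varepsilon$. Therefore
$$\|P_v-\tfrac12(P_{v0}+P_{v1})\|_1\le\|q_v-g\|_2\,\|q_v+g\|_2+\langle q_{v0},q_{v1}\rangle\le6\sqrt\varepsilon .$$
Apply Lemma 3.5 with $\eta=6\sqrt\varepsilon$, $H=\lfloor1/(100\eta)\rfloor$ and $T=\lfloor2^{-H-1}N\rfloor\ge\sqrt N$. There are at most $N$ nodes, and we add arbitrary points to reach $N$. The lemma gives $M\ge2^H\log N/(12H)$. ∎

At accuracy $\varepsilon=1/\log^2N$, signed weights thus need $O(\log^{2D+1}N)$ features, while positive weights can need $N^c$.

### 3.3 Dimension Reduction in $\ell_p$

The conditions of Lemma 3.5 can also be enforced by pairwise distances alone.

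**Theorem 3.6.** Let $1<p<\infty$, $p\ne2$, and $\alpha=1/(p\max(p,2))$. Let $\varepsilon\le c$ and $N\ge\exp(\varepsilon^{-\alpha})$. There is a set $X\subset\ell_p$ of at most $N$ points such that every map $y:X\to\ell_p^M$ with
$$\|x-x'\|_p\le\|y(x)-y(x')\|_p\le(1+\varepsilon)\|x-x'\|_p\qquad(x,x'\in X)$$
has $M\ge\exp(c\,\varepsilon^{-\alpha})\log N$. In particular, distortion $1+(\log N)^{-1/\alpha}$ can require dimension $N^c$.

*Proof.* Use the same intervals, now with $f_v=2^{h/p}\mathbf 1_{I_v}$. Let $X$ consist of $0$, all $\pm f_v$, and the points
$$g_v=\tfrac12(f_{v0}+f_{v1})=2^{1/p-1}f_v .$$
Assume $y(0)=0$, and put $y_v=y(f_v)$ and $\gamma=\varepsilon^{1/\max(p,2)}$.

*Linear relations are preserved.* Suppose $x$, $x'$ and $z=(1-\lambda)x+\lambda x'$ are distinct points of $X$, with $\lambda\in\{\frac12,2^{1/p-1}\}$. Put $R=(1+\varepsilon)\|x-x'\|_p$. The vectors
$$a=\frac{y(z)-y(x)}{\lambda R},\qquad b=\frac{y(x')-y(z)}{(1-\lambda)R}$$
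lie in the unit ball, and $\|\lambda a+(1-\lambda)b\|_p\ge1-\varepsilon$. Since
$$\lambda a+(1-\lambda)b=(2\lambda-1)a+2(1-\lambda)\tfrac{a+b}2,$$
we get $\|(a+b)/2\|_p\ge1-C\varepsilon$. By (F3), $\|a-b\|_p\le C\gamma$. Hence $y(z)$ is within $C\gamma$ of $(1-\lambda)y(x)+\lambda y(x')$.

Apply this to $0$ as the midpoint of $\pm f_v$, and to both expressions for $g_v$. We obtain
$$\|y(-f_v)+y_v\|_p\le C\gamma,\qquad\|y_v-2^{-1/p}(y_{v0}+y_{v1})\|_p\le C\gamma.\tag{4}$$

*Disjointness is preserved.* For real $a,b$ put
$$\Delta(a,b)=|a+b|^p+|a-b|^p-2|a|^p-2|b|^p .$$
For $p>2$ and $0\le b\le1$,
$$\tfrac12\big((1+b)^p+(1-b)^p\big)\ge(1+b^2)^{p/2}\ge1+\tfrac p2b^2\ge1+\tfrac p2b^p .$$
For $p<2$ all three inequalities reverse. By homogeneity and symmetry, $\Delta(a,b)/(p-2)\ge\min(|a|,|b|)^p$ in both cases.

For disjoint intervals, the distortion bound and (4) give $\|y_v\pm y_w\|_p^p=2+O(\gamma)$. Also $\|y_v\|_p^p=1+O(\varepsilon)$. Put $P_v=|y_v|^p$ entrywise. Summing $\Delta(y_{v,m},y_{w,m})$ over $m$ yields
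$$\sum_m\min(P_{v,m},P_{w,m})\le C\gamma.\tag{5}$$

*Conclusion.* In each coordinate, set the entry of $y_{v0}$ or $y_{v1}$ of smaller modulus to zero, breaking ties arbitrarily. This makes the two vectors disjointly supported. By (5), it moves each by at most $C\gamma^{1/p}$.

The map $u\mapsto|u|^p$ is Lipschitz from bounded subsets of $\ell_p$ to $\ell_1$, and it is additive on disjointly supported vectors. Thus (4) gives condition 2 of Lemma 3.5 with $\eta=C\gamma^{1/p}=C\varepsilon^\alpha$. Conditions 1 and 3 were shown above.

Take $H=\lfloor1/(100\eta)\rfloor$ and $T=\lfloor2^{-H-3}N\rfloor\ge\sqrt N$. Then $|X|\le N$, and the lemma gives the claim. ∎

### 3.4 General Compatibility Tensors

For two inputs, a bounded compatibility matrix can be absorbed into one feature map. For three or more, no logarithmic bound survives.

**Theorem 3.7 (Hilbert kernels).**

**(a)** For $\varepsilon\le1$, every kernel tensor of a Hilbert kernel has an $\varepsilon$-representation of dimension at most $C\varepsilon^{-2/D}N^{1-1/D}\log^2N$.

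**(b)** Let $\Lambda=C(\log N)^{(D+1)/2}$ and $N^{-1/2}\le\varepsilon\Lambda\le1$. Some kernel tensor of a Hilbert kernel requires dimension at least $c\,(\varepsilon\Lambda)^{-2/D}N^{1-1/D}$.

*Proof.* (a) We may assume that the features lie in $\mathbb R^N$. Dimension $N$ is then exact, so consider $M\le N$.

Let $G_1,\dots,G_D\in\mathbb R^{M\times N}$ have independent centered Gaussian entries of variance $1/M$. Replace a feature $u_d$ by $G_du_d$, and use the compatibility tensor $\mathcal A(G_1^{\mathrm T}\cdot,\dots,G_D^{\mathrm T}\cdot)$. Write $G_d^{\mathrm T}G_du_d=u_d+\xi_d$. The $\xi_d$ are independent and centered, with covariance
$$(\|u_d\|^2I+u_du_d^{\mathrm T})/M\preceq2I/M .$$

Expand the error of one entry according to the nonempty set of modes in which $\xi_d$ appears. Different sets give uncorrelated terms. If the set has $j$ elements, contracting the other modes leaves a tensor with $N^{j-1}$ parallel fibers of norm at most one. The error therefore has mean zero and variance
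$$\sigma^2\le\sum_{j=1}^D\binom Dj\Big(\frac2M\Big)^jN^{j-1}\le\frac1N\Big(\frac{3N}M\Big)^D .$$
It is a Gaussian polynomial of degree $2D$. By (F4) with $r=(D+1)\log N$ and Markov's inequality, it exceeds $e\,r^D\sigma$ in modulus with probability at most $N^{-D-1}$. The stated dimension makes $e\,r^D\sigma\le\varepsilon$, and a union bound finishes the proof.

(b) Put $s=\lfloor(\varepsilon\Lambda)^{-2}\rfloor$, so that $1\le s\le N$. Let $E$ be the set of indices with $(i_1+\dots+i_D)\bmod N<s$. It has $m=sN^{D-1}$ elements and meets every fiber in $s$ of them. Let $\mathcal S$ have independent uniform signs on $E$ and zeros elsewhere.

Call a unit vector *flat* if its nonzero entries have equal modulus. Consider $D$ flat vectors whose largest support has size $k$. There are at most $(3N)^{Dk}$ such tuples. On each, $\mathcal S(u_1,\dots,u_D)$ is a weighted sum of independent signs with variance at most $s/k$. By Hoeffding's inequality and a union bound, with probability at least $\frac12$ all these values, for all $k$, have modulus at most $C\sqrt{s\log N}$.

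Let a unit vector have entries of decreasing moduli $u^*_1,\dots,u^*_N$, and put $u^*_{N+1}=0$. It is a combination of flat vectors with coefficients $\sqrt k\,(u^*_k-u^*_{k+1})\ge0$. By Cauchy–Schwarz, these coefficients sum to
$$\sum_ku^*_k(\sqrt k-\sqrt{k-1})\le\sqrt{1+\log N}.$$
So for at least $2^{m-1}$ sign patterns the form $\mathcal S$ has norm at most $\frac12\sqrt s\,\Lambda$. This fixes the constant in $\Lambda$.

For these patterns, $2\mathcal S/(\sqrt s\Lambda)$ is the tensor of a Hilbert kernel with basis vectors as features. Its entries on $E$ have modulus at least $2\varepsilon$, so every $\varepsilon$-representation reproduces their signs.

The entries of a representation are polynomials of degree $D+1$ in $v=DNM+M^D$ parameters. If dimension $M$ always suffices, then either $v>m$, or (F5) gives $2^{m-1}\le(4e(D+1)m/v)^v$. In both cases $v\ge cm$. Finally, $m\ge N^{D-1}$ and $D\ge3$ imply $m/N\ge m^{1/D}$. Hence $M\ge c\,m^{1/D}$. ∎

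**Remark 3.8 (Positive definiteness is not enough).** Let $D$ be even and take $\mathcal K$ from (b). On $u=(u_1,\dots,u_D)\in\mathbb R^{DN}$, the form $\|u\|_2^D+\frac12\mathcal K(u_1,\dots,u_D)$ is positive definite. Its symmetric tensor has unit diagonal and contains $\mathcal K/(2\,D!)$ as a subtensor. The polynomial lower bound therefore persists for symmetric positive definite kernel tensors.

## 4 Related work

Udell and Townsend [11] used the Johnson–Lindenstrauss lemma for entrywise low-rank approximation of matrices. Budzinskiy [12] extended this approach to tensor trains, with bounds in terms of the norms of given factors. Bucci and Robol [13] developed a multilinear Nyström method that sketches an existing tensor. The moment kernels studied here, and the polynomial and exponential examples, are due to Salzo and Suykens [4].

Theorem 3.1 draws on known ideas: sampling by level sets [14], consistent weighted sampling [15], and signed hashing [16]. Andoni, Błasiok and Filtser [17] found the exponent $\max(2,p)$ in the one-way communication cost of the pairing between $\ell_p$ and its dual. Their protocol may decode arbitrarily, whereas a primal representation must be multilinear. The norm estimate in Theorem 3.7(b) is a standard discretization argument; compare [18].

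Eskenazis [19] proved additive dimension reduction for point sets in $L_p$ whose pointwise maximum has bounded norm, and showed that linear maps cannot handle the whole unit ball. For even $p\ge4$, Theorem 3.4(a) removes that assumption, because $\|x-x'\|_p^p$ is a combination of kernel entries. For $p\le2$, Bartal and Gottlieb [20] gave embeddings that preserve a bounded range of distances.

Polynomial lower bounds for dimension reduction are known in $\ell_1$ [21]. Lemma 3.5 is close in spirit to Regev's entropy proof of them [22]. For $1<p<\infty$, Lee, Mendel and Naor [23] ruled out linear maps, and Naor and Ren have announced a superlogarithmic bound at fixed distortion for $p>2$. We know of no earlier bound in this range of $p$ that applies to nonlinear maps and is superpolynomial in $\varepsilon^{-1}\log N$.

## 5 Conclusions, Further Research and Applications

The primal form of the kernel MLSVD has logarithmic dimension for every moment kernel, and a diagonal compatibility tensor is already optimal in the worst case. Negative weights are essential for a polynomial dependence on the accuracy. Boundedness or positive definiteness of a tensor kernel does not suffice for logarithmic dimension. Kernels intended for large data sets, including those for higher-order attention, are therefore best designed as moment kernels.

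Three questions remain open.

1. Our random features need access to the functions $\phi_d(x)$ and to the Poisson points that they select. This is straightforward for explicit feature vectors, but we do not give an efficient sampler for every implicitly specified kernel.
2. Theorem 3.7 leaves a polylogarithmic gap.
3. Theorem 3.6 concerns distortion tending to one. It does not determine the dimension needed in $\ell_p$ at a fixed distortion.
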